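# Clustering and Distribution Matching with Bandit Feedback for Arms with Unknown Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of clustering and distribution matching with bandit feedback when the outcomes have memory. Yavas, Huang, Tan, and Scarlett solved this problem for memoryless arms on a finite alphabet. We allow any standard Borel alphabet and two classes of environments: those driven by an arbitrary hidden stationary ergodic process, and those with a communicating finite hidden state that reacts to the pulls. We show that the optimal number of pulls at error probability $\delta$ is asymptotically $\log(1/\delta)/R$, where $R$ is a max–min directed information rate. One randomized algorithm attains this limit on every instance without knowing the class, the state space, the memory length, or a mixing rate. Its error guarantee holds even without stationarity. The rate $R$ reduces to the known constant for memoryless arms, has a single-letter form under zero-entropy drift, and equals the feedback capacity of the environment in the smallest matching problems.

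## I. Introduction

In fixed-confidence pure exploration, a learner pulls arms until it can answer a question about them with error probability at most $\delta$ [2], [3]. Yavas et al. [1] placed matching pairs, odd arm identification, and $N$-ary clustering in one framework, in which each hypothesis is a partition of the $K$ arms. They found the optimal number of pulls when each arm produces i.i.d. outcomes.

Their motivating arms are users who choose items. A user's taste drifts, follows hidden trends, and is affected by earlier queries. The learner rarely knows the form of this dependence. We ask whether a $\delta$-correct answer is still possible, and how many pulls it takes.

### A. Problem Setting

We regard the environment as an unknown causal channel from pulls to outcomes. A partition is true if the channel sees each pull only through its cluster. In distribution matching, for example, two matched accounts belong to one person, so it makes no difference, now or later, which of them is queried. For memoryless arms, this says that the arms in a cluster have equal distributions, as in [1].

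### B. The Memoryless Limit and Related Work

For memoryless arms with distributions $p=(p_1,\dots,p_K)$ and true partition $\sigma_P$, the optimal mean number of pulls in [1] is $(1+o(1))\log(1/\delta)/T^*(p)$, where

$$T^*(p)=\max_{w}\min_{\sigma\ne\sigma_P}g_p^\sigma(w),\qquad g_p^\sigma(w)=I(A;X\mid\sigma(A)). \tag{1}$$

Here $A\sim w$, $X\sim p_A$, and $\sigma(A)$ is the block of $\sigma$ containing $A$.

Degenne and Serré [4] characterize identification rates in general i.i.d. models through block e-variables. Exact rates for dependent data are known for Markov models of specified structure [5]–[7], and [8] studies best arm identification with shifting means. Ergodic time series can be clustered consistently [9], but without a stopping rule that controls the error.

Directed information [10], [21] describes feedback capacity [11] and the error exponent for detecting causal influence between processes with known laws [12]. For i.i.d. data, Grünwald et al. [13] show that conditional mutual information is the best growth rate of evidence against conditional independence under a known randomization. Lemma 5 below is a causal version of their construction. Lomnitz and Feder [14] communicate over unknown channels with fading memory at the rate of the best iterated block code.

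Our algorithm borrows the two-learner scheme of [15] and the use of countably many finite strategies from universal prediction [16] and from [4].

### C. Contributions

1. Theorem 1 shows that every $\delta$-correct algorithm needs $(1-o(1))\log(1/\delta)/R(P)$ pulls on average, where
$$R(P)=\lim_{n\to\infty}\frac1n\sup_\pi\min_{\sigma\ne\sigma_P}\big[I(A^n\to X^n)-I(\sigma(A)^n\to X^n)\big].$$
The supremum is over sampling rules with feedback.

2. Theorem 2 gives one algorithm that attains this limit on every instance. It does so almost surely in general, and in expectation under a mild condition that holds for all our finite-state environments. The algorithm knows only the hypotheses and the alphabet.

3. Theorem 3 evaluates $R(P)$. It recovers (1), gives a single-letter formula for zero-entropy drift, and relates matching and odd arm identification to feedback capacity. The rate can be positive when all arms have the same marginal distribution.

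The main technical step is Lemma 2. It shows that a finite experiment, restarted from any hidden state, can nearly attain $R(P)$. For finite-state environments the proof uses rejection sampling to imitate a state that the learner can neither see nor force.

Section II formulates the problem. Sections III and IV give the converse and the algorithm. Section V evaluates the rate, Section VI proves Theorem 2, and Sections VII and VIII discuss the results.

## II. Problem Formulation

### A. Notation

Logarithms are natural. We write $L=\log(1/\delta)$, $\kappa=\log K$, and $x^n=(x_1,\dots,x_n)$. The binary entropy is $h_2$, and TV denotes total variation distance. The directed information is

$$I(A^n\to X^n)=\sum_{t=1}^n I(A^t;X_t\mid X^{t-1})\le I(A^n;X^n)\le H(A^n).$$

### B. Problem Statement

The alphabet $\mathcal X$ is a standard Borel space with at least two points. A problem $\mathcal C$ is a family of at least two partitions of $[K]$. The unconstrained arms of [1] are treated as singleton blocks. We keep the non-domination condition of [1], which forces $K\ge3$.

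**Assumption 1.** No member of $\mathcal C$ refines another.

An *environment* $P$ is a sequence of kernels $P_t(dx_t\mid a^t,x^{t-1})$. We identify two environments if they give $X^n$ the same law for every fixed $a^n$. They then agree under every sampling rule.

**Definition 1.** An environment *conforms* to $\sigma$ if its kernels can be chosen to depend on $a^t$ only through $\sigma(a_1),\dots,\sigma(a_t)$.

If $P$ conforms to $\sigma$, so does its continuation after any history.

**Definition 2.** An *instance* is an environment that conforms to exactly one $\sigma_P\in\mathcal C$ and is of one of the following types.

- *Type I (stationary ergodic).* There are a hidden stationary ergodic process $Z=(Z_t)$, an integer $m\ge0$, and a kernel $W$. Given $Z$ and the past, $X_t\sim W(\cdot\mid A_{t-m},\dots,A_t,Z_t)$. We set $A_t=1$ for $t\le0$.
- *Type II (finite-state).* There is a hidden state in a finite set $\mathcal S$, with an arbitrary initial law. Given the past, $(X_t,S_t)\sim W(\cdot\mid S_{t-1},A_t)$. The chain $(S_t)$ is irreducible when arms are pulled uniformly at random.

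Type I corresponds to the channel class of [11]. Type II includes irreducible hidden Markov users that advance only when queried. Both types have the form $(X_t,S_t)\sim W(\cdot\mid S_{t-1},A_t,Z_t)$ with a finite state. In type I the state is the last $m$ arms, and in type II the process $Z$ is constant.

**Definition 3.** An algorithm consists of a sampling rule, a stopping time $\tau$, and a recommendation $\hat\sigma$, all of which may use an independent random seed. It is *$\delta$-correct* if $\mathbb P[\tau<\infty,\hat\sigma\ne\sigma_P]\le\delta$ on every instance.

The next condition is used only to bound $\mathbb E[\tau]$ from above.

**Assumption 2.** For every $k$, every bounded measurable $\phi$, and every $\epsilon>0$, the variables $\Phi_t=\phi(Z_{t+1},\dots,Z_{t+k})$ satisfy
$$\sum_{n\ge1}\mathbb P\Big[\frac1n\sum_{t=0}^{n-1}\Phi_t<\mathbb E\Phi_0-\epsilon\Big]<\infty.$$

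It holds trivially for type II. By the usual exponential tail bounds, it also holds when $Z$ is i.i.d. or an irreducible finite Markov chain.

## III. A Converse (Lower) Bound

Run a sampling rule $\pi$ for $n$ steps in $P$, and put $B_t=\sigma(A_t)$. Define the *score* of $\sigma$ by

$$I_P^\sigma(\pi)=\sum_{t=1}^nI(A^t;X_t\mid X^{t-1},B^t)=I(A^n\to X^n)-I(B^n\to X^n). \tag{2}$$

It lies in $[0,n\kappa]$. For an instance $P$, let

$$R=R(P)=\limsup_{n\to\infty}\frac1n\sup_\pi\min_{\sigma\ne\sigma_P}I_P^\sigma(\pi). \tag{3}$$

**Lemma 1.** Let $P^\pi$ be the joint law of the seed, $A^n$, and $X^n$. Then $I_P^\sigma(\pi)$ is the minimum of $D(P^\pi\|Q^\pi)$ over all $Q$ conforming to $\sigma$. Consequently, if a function $E$ of these variables is bounded below by a positive constant and $\mathbb E_QE\le1$ for all such $Q$, then $\mathbb E_P\log E\le I_P^\sigma(\pi)$.

*Proof.* By the chain rule,
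$$D(P^\pi\|Q^\pi)=\sum_t\mathbb E_P\,D\big(P_t(\cdot\mid A^t,X^{t-1})\,\|\,Q_t(\cdot\mid B^t,X^{t-1})\big).$$
The $t$-th term is minimized when $Q_t$ is the conditional law of $X_t$ given $(B^t,X^{t-1})$. It then equals the $t$-th term of (2). The second claim is the Donsker–Varadhan inequality. ∎

Fix finite-valued quantizers $q_1,q_2,\dots$ on $\mathcal X$ that are successively finer and generate its $\sigma$-field.

**Definition 4.** A *test* of length $\ell$ consists of:

- one of these quantizers, $q$, and a seed $U$ with finitely many values;
- a rule that selects $A_t$ from $(U,q(X_1),\dots,q(X_{t-1}))$;
- for each $\sigma\in\mathcal C$, a function $e_\sigma$ of $(U,q(X_1),\dots,q(X_\ell))$ with values in $[K^{-\ell},K^\ell]$, such that $\mathbb E_Qe_\sigma\le1$ for every $Q$ conforming to $\sigma$.

A test is *rational* if the law of $U$ and the values of all $e_\sigma$ are rational. There are countably many rational tests.

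For a test and an instance, define
$$f_\sigma(z^\ell)=\frac1\ell\min_s\mathbb E[\log e_\sigma\mid S_0=s,\ Z^\ell=z^\ell],\qquad F_t^\sigma=f_\sigma(Z_{t+1},\dots,Z_{t+\ell}).$$
The sequence $(F_t^\sigma)_t$ is stationary and ergodic, and $|F_t^\sigma|\le\kappa$.

**Lemma 2.** For every instance and every $\epsilon>0$, some rational test has $e_{\sigma_P}\equiv1$ and $\mathbb EF_0^\sigma\ge R-\epsilon$ for all $\sigma\ne\sigma_P$.

*Proof.* See Appendix A. ∎

To *run a test on an interval* $(t_1,t_2]$, wait for a number of steps that is uniform on $\{0,\dots,\ell-1\}$. Then perform consecutive copies of the test, with fresh seeds, as long as they fit. Arm 1 is pulled at all unused times. Let $\xi_\sigma$ be the sum of $\log e_\sigma$ over the copies. If $Q$ conforms to $\sigma$, conditioning on the history before each copy gives

$$\mathbb E_Q[\exp\xi_\sigma\mid\text{history up to }t_1]\le1. \tag{4}$$

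Let $\mathcal G_t$ be generated by all of $Z$, the states up to time $t$, and everything the learner has seen or drawn by then. Each $t\in[t_1,t_2-\ell]$ immediately precedes a copy with probability $1/\ell$. Hence, on an instance,

$$\mathbb E[\xi_\sigma\mid\mathcal G_{t_1}]\ge\sum_{t=t_1}^{t_2-1}F_t^\sigma-\ell\kappa. \tag{5}$$

Both bounds hold when $t_1$ is a stopping time.

Run the test of Lemma 2 on $(0,n]$. By (4), (5), and Lemma 1, every false hypothesis has score at least $n(R-\epsilon)-\ell\kappa$. Thus **the limit superior in (3) is a limit.**

The minimizer in Lemma 1 need not be an instance. The next lemma shows that this costs little.

**Lemma 3.** If an algorithm is $\delta$-correct and $Q$ is any environment conforming to $\sigma\in\mathcal C$, then $\mathbb P_Q[\tau\le n,\hat\sigma\ne\sigma]\le(n+1)\delta$.

*Proof.* Divide time into periods of length $n+1$, with a uniformly random phase. In the first $n$ steps of each period, run a fresh copy of $Q$. In the last step, draw the outcome from a distribution $\mu_b$, where $b$ is the $\sigma$-block of the pulled arm.

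The outcomes of a copy of $Q$ are functions of its past blocks and one uniform random variable. Let $Z_t$ consist of the phase and the uniform variable of the current period. This process is stationary and ergodic, so the new environment is of type I with $m=n$. It conforms to $\sigma$.

Choose the $\mu_b$ one at a time so that the law of $X_1$ is different for different blocks of $A_1$. Each choice has to avoid only finitely many distributions. Any partition to which the environment conforms then refines $\sigma$. By Assumption 1, it is an instance with true hypothesis $\sigma$.

With probability $1/(n+1)$ a period starts at time 1, and the first $n$ steps follow $Q$. The claim follows from $\delta$-correctness. ∎

For finite $\mathcal X$, the construction can also be made of type II. Take the history within the current period as the state, keep only reachable states, and start a period at time 1. On finite alphabets, the converse below therefore holds within each of the two classes separately.

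**Theorem 1.** For every instance $P$, every family of $\delta$-correct algorithms, and every $c>0$,
$$\liminf_{\delta\to0}\frac{\mathbb E[\min\{\tau,cL\}]}{L}\ge\frac1{R(P)+1/c}.$$
In particular, $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge1/R(P)$.

*Proof.* The rate (3) concerns fixed horizons, whereas an algorithm may stop when the environment has been unusually informative. We therefore extend the algorithm to a fixed horizon.

Fix $\epsilon>0$. Let $n=\lceil cL\rceil$ and $\tau'=\min\{\tau,n\}$. Let $\pi$ follow the algorithm until $\tau'$ and then run the test of Lemma 2 on $(\tau',n]$. Put $\mathcal E=\{\tau\le n,\hat\sigma=\sigma_P\}$. For $\sigma\ne\sigma_P$, define
$$E_\sigma=\frac12\Big(1+\frac{\mathbf 1_{\mathcal E}}{(n+1)\delta}\Big)\exp\xi_\sigma .$$
By (4) and Lemma 3, $\mathbb E_QE_\sigma\le1$ for every $Q$ conforming to $\sigma$. Lemma 1 and (5) give
$$I_P^\sigma(\pi)\ge\mathbb P[\mathcal E]L-\log(2n+2)+\mathbb E\sum_{t=\tau'}^{n-1}F_t^\sigma-\ell\kappa .$$

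By Birkhoff's theorem and bounded convergence,
$$\mathbb E\max_{k\le n}\Big|\sum_{t=0}^{k-1}(F_t^\sigma-\mathbb EF_0^\sigma)\Big|=o(n).$$
The expected sum above is therefore at least $(R-\epsilon)(n-\mathbb E\tau')-o(n)$. On the other hand, (3) gives $\min_{\sigma\ne\sigma_P}I_P^\sigma(\pi)\le nR+o(n)$. Hence
$$R\,\mathbb E\tau'\ge\mathbb P[\mathcal E]L-\epsilon n-o(n).$$
Finally, $\mathbb P[\mathcal E]\ge1-\delta-\mathbb E\tau'/n$, so
$$(R+1/c)\,\mathbb E\tau'\ge(1-\epsilon c-o(1))L.$$
Use $\tau'\le\min\{\tau,cL\}+1$ and let $\epsilon\to0$. The last claim follows by letting $c\to\infty$. ∎

**Remark 1 (Randomization is necessary).** Suppose that the sampling rule is deterministic, as tracking rules with fixed tie-breaking are. The observations under $P$ can then be reproduced by an environment that ignores the arms and so conforms to every hypothesis. Lemma 3 gives $\mathbb P[\tau\le n]\le(n+2)\delta$. Such a rule needs $\Omega(1/\delta)$ pulls on average to be $\delta$-correct, whatever the stopping rule.

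## IV. A Bet-and-Stop Strategy (BaS) and an Achievability (Upper) Bound

Fix an enumeration $\theta_1,\theta_2,\dots$ of the rational tests. Let $\mathcal D$ be the set of unordered pairs of distinct hypotheses. We use two standard learners, each tuned for $N$ rounds with losses in $[0,1]$.

- *Hedge* over $\mathcal D$ has regret at most $\sqrt{(N/2)\log|\mathcal D|}$ on every loss sequence [17, Th. 2.2].
- *Exp3* over $j$ actions has expected regret at most $\sqrt{2Nj\log j}$ with respect to each fixed action, also against an adaptive adversary [18, Th. 3.1].

**Evidence.** Let $\Gamma_\sigma(t)$ be the sum of $\log e_\sigma$ over all copies of tests completed by time $t$.

**Sampling strategy.** Stage $j=1,2,\dots$ consists of $j^2$ rounds, each of $j$ pulls. Both learners restart at the beginning of each stage. With $b=2j\kappa$, round $k$ proceeds as follows.

1. Hedge provides a distribution $\lambda_k$ on $\mathcal D$.
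2. Exp3 selects one of $\theta_1,\dots,\theta_j$, which is run on the interval of the round.
3. Each pair $d=\{\sigma,\sigma'\}$ receives the payoff $r_k(d)=\xi_\sigma+\xi_{\sigma'}\in[-b,b]$.
4. Hedge receives the losses $(b+r_k(d))/2b$. Exp3 receives the loss $(b-\langle\lambda_k,r_k\rangle)/2b$.

**Stopping rule and recommendation.** Stop at the end of the first round in which the second smallest $\Gamma_\sigma(t)$ is at least $L$. Recommend a hypothesis with the smallest evidence.

Working with pairs removes the need for a current estimate of the answer. Every pair contains a false hypothesis, and the true hypothesis cannot accumulate much evidence.

The sampling rule does not depend on $\delta$, so the stopping times for all $\delta$ are defined on one probability space.

**Theorem 2.** BaS has the following properties.

1. In every environment conforming to some $\sigma\in\mathcal C$, stationary or not, $\mathbb P[\tau<\infty,\hat\sigma\ne\sigma]\le\delta$.
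2. On every instance with $R(P)>0$, almost surely $\tau<\infty$ and $\limsup_{\delta\to0}\tau/L\le1/R(P)$.
3. If Assumption 2 also holds, then
$$\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}=\frac1{R(P)}.$$

*Proof.* See Section VI. ∎

Part 2 is optimal without Assumption 2, since a smaller constant would contradict Theorem 1 for large $c$. Every instance of type I has $R(P)>0$; see Remark 2.

## V. Evaluation of the Rate

Define the directed information formula for feedback capacity by
$$C_{\rm FB}(P)=\limsup_{n\to\infty}\frac1n\sup_\pi I(A^n\to X^n).$$
For a type I instance with $m=0$, call $p_t=(W(\cdot\mid i,Z_t))_{i\in[K]}$ the *profile* at time $t$.

**Theorem 3.**

1. For a type I instance with $m=0$,
$$\max_w\min_{\sigma\ne\sigma_P}g^\sigma_{\mathbb Ep_1}(w)\le R(P)\le\sup_{w(\cdot)}\min_{\sigma\ne\sigma_P}\mathbb E\,g^\sigma_{p_1}(w(p_1)), \tag{6}$$
where $w(\cdot)$ ranges over measurable maps from profiles to distributions on $[K]$. In particular, $R(P)=T^*(p)$ for memoryless arms.
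2. Suppose also that $\mathcal X$ is finite and that $(v(p_t))_t$ has zero entropy rate for every finite-valued measurable $v$. Then the upper bound in (6) is an equality.
3. Every instance satisfies $R(P)\le C_{\rm FB}(P)$. Equality holds when one nominal arm is matched to one of two candidates, and when two nominal arms are matched to two candidates. For identification of a single odd arm,
$$R(P)\ge C_{\rm FB}(P)-h_2\big(1/(K-1)\big).$$

*Proof.* See Appendix B. ∎

*Example 1 (Seasonal drift).* Part 2 covers periodic profiles and profiles driven by an irrational rotation. BaS attains the rate of a learner that is shown the current profile before every pull.

*Example 2 (Equal marginals).* Consider one nominal arm and two candidates, the bandit version of Gutman's classification problem [22]. Let $X_t=c(A_t)\oplus Z_t$, where $c(A_t)\in\{0,1\}$ labels the true block. Let $Z$ be a symmetric binary Markov chain with flip probability $\varrho\in(0,1/2)$.

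Every arm has marginal distribution Bernoulli$(1/2)$, so (1) evaluated at the marginals is zero. However,
$$I(A^t;X_t\mid X^{t-1})=H(X_t\mid X^{t-1})-H(Z_t\mid Z^{t-1}),$$
and uniform i.i.d. labels make the first term $\log2$. Hence $R(P)=\log2-h_2(\varrho)$.

*Example 3 (A reacting state).* In the same problem, let the label $c(A_t)$ be the input of the trapdoor channel with a fixed initial state. Its feedback capacity is $\log\frac{1+\sqrt5}2$ [20]. The optimal mean number of pulls is therefore $(1+o(1))L/\log\frac{1+\sqrt5}2$.

## VI. Proof of Theorem 2

### A. $\delta$-correctness

If the environment conforms to $\sigma$, then (4) shows that $\exp\Gamma_\sigma$, observed at the ends of rounds, is a nonnegative supermartingale starting at 1. Stopping with $\hat\sigma\ne\sigma$ requires $\Gamma_\sigma(\tau)\ge L$. By Ville's inequality, this has probability at most $\delta$.

### B. Growth of the Evidence

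Fix $\epsilon\in(0,R/6)$. Let $\theta$ be the test of Lemma 2, with length $\ell$. For $d=\{\sigma,\sigma'\}$, put $F_t^d=F_t^\sigma+F_t^{\sigma'}$. At least one member of $d$ is false, and the other contributes a nonnegative mean. Thus $\mathbb EF_0^d\ge R-\epsilon$.

By the $L^1$ ergodic theorem, we can fix $h$ so that
$$\Phi_t=\min_{d\in\mathcal D}\frac1h\sum_{u=0}^{h-1}F^d_{t+u}$$
has mean at least $R-2\epsilon$. Shifting an interval by fewer than $h$ steps changes a sum of the $F_t^d$ by at most $4h\kappa$. So for every interval $\mathcal I$ and every $d$,

$$\sum_{t\in\mathcal I}F_t^d\ge\sum_{t\in\mathcal I}\Phi_t-4h\kappa. \tag{7}$$

Stage $j$ ends at time $T_j=\sum_{i\le j}i^3$. Let $G_j=\min_d\sum_kr_k(d)$, where the sum is over its rounds. Suppose that $j$ is large enough for $\theta$ to be available.

Before each choice of Exp3, generate from the current state the potential results of all $j$ tests in that round, and reveal only the chosen one. This leaves the law of the process unchanged and puts Exp3 against an adaptive adversary. Let $r_k^\theta$ be the potential payoff vector of $\theta$. The two regret bounds give
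$$\mathbb E[G_j\mid\mathcal G_{T_{j-1}}]\ge\mathbb E\Big[\sum_k\langle\lambda_k,r_k^\theta\rangle\Bigm|\mathcal G_{T_{j-1}}\Big]-O\big(j^{5/2}\sqrt{\log j}\big).$$
The vector $\lambda_k$ is determined before round $k$. Applying (5) and (7) in each round yields

$$\mathbb E[G_j\mid\mathcal G_{T_{j-1}}]\ge\sum_{t=T_{j-1}}^{T_j-1}\Phi_t-o(j^3), \tag{8}$$

with a deterministic error term.

Let $\mathcal B_J$ be the union of the following three events:
$$\sum_{t=0}^{T_J-1}\Phi_t<(R-3\epsilon)T_J,\qquad \sum_{j\le J}\big(G_j-\mathbb E[G_j\mid\mathcal G_{T_{j-1}}]\big)<-\epsilon T_J,\qquad \Gamma_{\sigma_P}(T_J)>\epsilon T_J .$$

- By Birkhoff's theorem, the first occurs only finitely often, almost surely.
- Since $|G_j|\le2\kappa j^3$ and $T_J\ge J^4/4$, Azuma's inequality bounds the probability of the second by $e^{-c'J}$ for some $c'>0$.
- By Markov's inequality, the third has probability at most $e^{-\epsilon T_J}$.

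Hence only finitely many $\mathcal B_J$ occur, almost surely.

For $\sigma\ne\sigma_P$ we have $\Gamma_\sigma(T_J)+\Gamma_{\sigma_P}(T_J)\ge\sum_{j\le J}G_j$. By (8), for all $J$ beyond a deterministic threshold,

$$\min_{\sigma\ne\sigma_P}\Gamma_\sigma(T_J)\ge(R-6\epsilon)T_J\quad\text{outside }\mathcal B_J. \tag{9}$$

Let $J_\delta$ be the least $J$ with $(R-6\epsilon)T_J\ge L$. Since $T_{J+1}/T_J\to1$, we have $T_{J_\delta}/L\to1/(R-6\epsilon)$. By (9), almost surely $\tau\le T_{J_\delta}$ for all small $\delta$. Monotonicity in $\delta$ gives $\tau<\infty$ for every $\delta$, and letting $\epsilon\to0$ proves part 2.

### C. Expected Value of the Stopping Time

For small $\delta$, (9) gives
$$\mathbb E[\tau]\le T_{J_\delta}+\sum_{J\ge J_\delta}(T_{J+1}-T_J)\,\mathbb P[\mathcal B_J].$$
The second and third events contribute a convergent series.

For large $J$, the first event implies $\frac1n\sum_{t=0}^{n-1}\Phi_t<\mathbb E\Phi_0-\epsilon/2$ for every $n\in[T_J,T_{J+1})$. This holds because $\Phi_t$ is bounded and $T_{J+1}/T_J\to1$. By Assumption 2, its contribution also converges.

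Thus $\mathbb E[\tau]\le T_{J_\delta}+o(1)$. Letting $\epsilon\to0$ and applying Theorem 1 proves part 3. ∎

## VII. Discussions

### A. The Definition of a Cluster

One could instead take the arms to be independent processes and cluster them by equality of their laws. With a known Markov structure, this is the setting of [5], which is a different problem from ours.

With unknown memory, that definition makes the task impossible. Take a memoryless instance $p$ and any $\sigma\ne\sigma_P$. Let the distribution of each arm move among the $K$ entries of $p$ as a stationary symmetric Markov chain. Choose jump probabilities that are equal within the blocks of $\sigma$ and different between them, so that the true clustering is $\sigma$.

For any $n$, if these probabilities are small enough, the first $n$ steps follow $p$ with probability at least $K^{-K}/2$. A $\delta$-correct algorithm can therefore output $\sigma_P$ under $p$ with probability at most $2K^K\delta$.

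### B. Scope of the Results

Some recoverability condition is needed for universal optimality. If the first pull permanently selects a fast or a slow regime, no algorithm can choose correctly in both of two mirrored environments. This is the password channel of [14]. Finite $m$ and irreducibility exclude it.

The rate $R(P)$ is a multi-letter quantity in general. By Theorem 3, evaluating it includes evaluating the feedback capacity formula for binary-input channels with memory.

BaS establishes the fundamental limit and is not meant as a practical algorithm. We give no second-order term, and the algorithm of [1] remains preferable when the arms are known to be memoryless.

## VIII. Conclusion

For stationary ergodic and communicating finite-state environments, the cost of clustering and distribution matching is determined by a max–min directed information rate. One algorithm attains this rate without knowledge of the memory. Finding efficient algorithms for environments with a known number of states, and their speed of convergence, remains open.

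## Appendix A: Proof of Lemma 2

We may assume $R>0$, since otherwise the test with all $e_\sigma\equiv1$ works.

It suffices to construct a test with real parameters. Indeed, replace $e_\sigma$ by $(1-\gamma)e_\sigma+\gamma/2$. Since $K\ge3$, this leaves uniform slack in all constraints of Definition 4. A small rational perturbation of the seed law and the values is then still a test. For small $\gamma$, these changes alter $f_\sigma$ by a uniformly small amount. Finally, we may set $e_{\sigma_P}\equiv1$.

### A. From Scores to Tests

**Lemma 4.** For every environment, every rule $\pi$ of length $n$, and every $\gamma>0$, there are a quantizer $q_k$ and a rule that reads only $Y_t=q_k(X_t)$ with the following property. Its scores, computed with $Y$ in place of $X$, are at least $I_P^\sigma(\pi)-\gamma$ for all $\sigma$.

*Proof.* Write the score as
$$\sum_t\big[H(A^t\mid X^{t-1},B^t)-H(A^t\mid X^t,B^t)\big].$$
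Under $P^\pi$, replacing $X$ by $Y$ changes each term by $o(1)$ as $k\to\infty$, by martingale convergence.

Let $\pi^{(k)}$ draw $A_t$ from its conditional law given $(A^{t-1},Y^{t-1})$ under $P^\pi$. These laws converge in $L^1(P^\pi)$ to the conditional laws given $(A^{t-1},X^{t-1})$. A step-by-step coupling shows that the law of $(A^n,X^n)$ under $\pi^{(k)}$ converges in TV to that under $\pi$.

The conditional entropy of a variable with at most $K^n$ values is uniformly continuous in TV, with a modulus independent of the conditioning alphabet [19]. The claim follows. ∎

**Lemma 5.** Let $\mathcal X$ be finite. Draw a label $V\sim\alpha$ from a finite set $\mathcal V$. Given $V=v$, run a rule $\pi_v$ for $n$ steps in an environment $P_v$.

There is a test that draws $V\sim\alpha$, runs $\pi_V$, and has functions $e_\sigma(V,A^n,X^n)$ satisfying, in this experiment,
$$\mathbb E\log e_\sigma\ge\sum_{t=1}^nI(V,A^t;X_t\mid X^{t-1},B^t)-\log\big(2(1+|\mathcal V|)\big).$$

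*Proof.* The joint law factors as
$$\mathsf J(v,a^n,x^n)=\alpha(v)\,\pi_v(a^n\|x^{n-1})\,P_v(x^n\mid a^n),$$
where the last two factors are the products of the sampling kernels and of the environment kernels. Define
$$Q^*(x^n\mid b^n)=\prod_t\mathsf J(x_t\mid x^{t-1},b^t).$$
Let $\Lambda=P_v(x^n\mid a^n)/Q^*(x^n\mid b^n)$ on the support of $\mathsf J$, and $\Lambda=0$ elsewhere. Then $\mathbb E_{\mathsf J}\log\Lambda$ is the sum in the statement.

If the same rule is run in an environment $Q$ conforming to $\sigma$, then
$$\mathbb E_Q\Lambda=\mathbb E_{\mathsf J}\prod_{t=1}^n\frac{Q_t(X_t\mid B^t,X^{t-1})}{\mathsf J(X_t\mid B^t,X^{t-1})}\le1,$$
by conditioning successively from $t=n$ down to $t=1$.

Moreover, $\mathsf J(v,a^n,x^n)\le\mathsf J(b^n,x^n)\le Q^*(x^n\mid b^n)$. Therefore
$$\mathbb E_{\mathsf J}\Lambda\le\sum_{v,a^n,x^n}P_v(x^n\mid a^n)=|\mathcal V|K^n.$$

Put $e_\sigma=(1+\min\{\Lambda,K^n\})/2$. It meets the constraints of Definition 4, and on the support of $\mathsf J$,
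$$\log e_\sigma\ge\log\Lambda-\log(1+\Lambda/K^n)-\log2.$$
Jensen's inequality gives the bound. A finite seed suffices because a randomized rule on finite alphabets is a mixture of finitely many deterministic rules. ∎

### B. Instances of Type I

By (3) and Lemmas 4 and 5 with a constant label, there are tests of arbitrarily large length $n$ with
$$\mathbb E_P\log e_\sigma\ge n(R-\epsilon/2)\quad\text{for all }\sigma\ne\sigma_P.$$
Precede such a test by $m$ pulls of arm 1, whose outcomes are ignored. This restores the initial state from every state. By stationarity of $Z$, the longer test has $\mathbb EF_0^\sigma\ge n(R-\epsilon/2)/(n+m)$. This is at least $R-\epsilon$ for large $n$.

**Remark 2.** Since $P$ conforms to no false hypothesis, uniform sampling gives every false hypothesis a positive score for some length and quantizer. In Lemma 5, use $e_\sigma=1+\gamma(\Lambda-1)$ with small $\gamma>0$ instead. Concavity gives $\mathbb E\log e_\sigma\ge\gamma\,\mathbb E\log\Lambda>0$. Adding the same prefix and applying (4), (5), and Lemma 1 shows that $R(P)>0$ for every type I instance.

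### C. Instances of Type II

Fix $\gamma\in(0,1)$. Let $\nu$ be the stationary law of the state under uniform pulls, and let $\beta=\min_s\nu(s)>0$. A *reset* consists of a random number of uniform pulls, this number being uniform on $[d]$. Choose the following integers in order:

- $r$ with $(1-\beta)^r\le\gamma$;
- $d$ such that, from every state, the law of the state after a reset is within $\gamma/r$ of $\nu$ in TV, which is possible by Cesàro convergence;
- $J\ge1/(\beta\gamma^2)$;
- $k_0$ with $\log(4r(1+|\mathcal S|))\le\gamma k_0$, and then $k_{j+1}=\lceil r(d+k_j)/\gamma\rceil$ for $j<J$.

*Step 1: An experiment that is informative at every scale.* By (3) and Lemma 4, for arbitrarily large $n$ there is a rule $\pi$ whose quantized scores are at least $n(R-\gamma)$ for all $\sigma\ne\sigma_P$. From now on, $X$ denotes the quantized outcome.

Let $i_t^\sigma$ be the $t$-th term of (2). The outcome $X_t$ depends on the past only through $(S_{t-1},A_t)$, so $0\le i_t^\sigma\le\log(K|\mathcal S|)$. Let $t_0$ be independent and uniform on $\{0,\dots,n-k_J\}$. For large $n$,
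$$\mathbb E\,i^\sigma_{t_0+t}\ge R-\gamma-\frac{k_J\log(K|\mathcal S|)}n\ge R-2\gamma,\qquad 1\le t\le k_J.$$

Put $V=S_{t_0}$, with law $\alpha$, and $O=(t_0,A^{t_0},X^{t_0})$. Write $\tilde A_t=A_{t_0+t}$, and define $\tilde B_t$ and $\tilde X_t$ similarly. Given $V=v$, these variables come from a rule $\pi_v$ run in the environment $P_v$ started at state $v$. The rule $\pi_v$ simulates $O$ from its conditional law and then continues $\pi$. Call this the *target experiment*.

Given $(V,\tilde A^t,\tilde X^{t-1})$, the outcome $\tilde X_t$ is independent of $O$. Hence

$$I(V,\tilde A^t;\tilde X_t\mid\tilde X^{t-1},\tilde B^t)=I(O,V,\tilde A^t;\tilde X_t\mid\tilde X^{t-1},\tilde B^t)\ge\mathbb E\,i^\sigma_{t_0+t}\ge R-2\gamma. \tag{10}$$

For the first inequality, add the function $(t_0,B^{t_0},X^{t_0})$ of $O$ to the conditioning, and then delete $V$.

*Step 2: A scale at which the initial state is nearly irrelevant.* In the *real experiment*, draw $V\sim\alpha$ and $S_0\sim\nu$ independently, and run $\pi_V$ from $S_0$. The target experiment has density
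$$\rho=\mathbf 1\{S_0=V\}/\nu(V)\le1/\beta$$
with respect to the real one.

Let $H_k=(V,A^k,X^k)$ and $\rho_k=\mathbb E[\rho\mid H_k]$ in the real experiment. This is a martingale of mean 1, and
$$\sum_{j<J}\mathbb E(\rho_{k_{j+1}}-\rho_{k_j})^2\le\mathbb E\rho^2\le1/\beta.$$
So some consecutive pair $k=k_j$, $k'=k_{j+1}$ satisfies

$$\mathbb E|\rho_{k'}-\rho_k|\le(\beta J)^{-1/2}\le\gamma. \tag{11}$$

Apply Lemma 5 to the first $k'$ steps of the target experiment. By (10), it gives a test $\theta'$ with functions $e_\sigma(H_{k'})$ such that

$$\mathbb E_{\rm target}\log e_\sigma\ge k'(R-2\gamma)-\log\big(2(1+|\mathcal S|)\big),\qquad\sigma\ne\sigma_P. \tag{12}$$

*Step 3: Rejection sampling.* The final test makes at most $r$ attempts. Each attempt performs a reset, runs the first $k$ steps of $\theta'$, and is accepted with probability $\beta\rho_k(H_k)$. At the first acceptance, the test completes $\theta'$ and makes no further attempts. It is padded to length
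$$\ell=k'+r(d+k)\le(1+\gamma)k'.$$
Its value is $e_\sigma^*=(1+e_\sigma/r)/2$ if an attempt is accepted, and $1/2$ otherwise.

This is a test. In an environment conforming to $\sigma$, each attempt satisfies $\mathbb E[\mathbf 1\{\text{accept}\}e_\sigma\mid\text{past}]\le1$, because $\theta'$ is a test. Summing over the attempts gives $\mathbb Ee_\sigma^*\le1$.

Now start the instance from any state. We couple the accepted history with a history of the target experiment.

- Except with probability $\gamma$, all resets can be coupled with ideal resets that produce independent states of law $\nu$.
- With ideal resets, each attempt is accepted with probability $\beta$. All attempts fail with probability at most $\gamma$.
- Given acceptance, $H_{k'}$ has density $\rho_k$ with respect to the real experiment. Its target law has density $\rho_{k'}$. By (11), these laws are within $\gamma$ in TV.

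The two histories therefore agree with probability at least $1-3\gamma$. When they agree, $\log e_\sigma^*\ge\log e_\sigma-\log(2r)$. Otherwise, $\log e_\sigma^*\ge-\log2$ and $\log e_\sigma\le k'\kappa$. By (12) and the choice of $k_0$,
$$\mathbb E[\log e_\sigma^*\mid S_0=s]\ge k'(R-3\gamma-3\gamma\kappa)$$
for every $s$ and every $\sigma\ne\sigma_P$. Dividing by $\ell$ and taking $\gamma$ small proves Lemma 2. ∎

## Appendix B: Proof of Theorem 3

*Part 1.* If the arms are drawn i.i.d. from $w$, then $A_t$ is independent of the past and of $Z$. Hence
$$I(A^t;X_t\mid X^{t-1},B^t)\ge I(A_t;X^t,B^{t-1}\mid B_t)\ge I(A_t;X_t\mid B_t)=g^\sigma_{\mathbb Ep_1}(w).$$
This proves the lower bound.

For the upper bound, fix $\pi$, and let $w_t(p)$ be the law of $A_t$ given $p_t=p$. Let $Q$ draw the hidden process $Z$ and then draw $X_t$ from its conditional law given $(p_t,B_t)$ under $P^\pi$. This environment conforms to $\sigma$. Revealing $Z$ can only increase the divergence, so Lemma 1 gives
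$$I_P^\sigma(\pi)\le\sum_tI(A_t;X_t\mid B_t,p_t)=\sum_t\mathbb E\,g^\sigma_{p_t}(w_t(p_t))\le n\,\mathbb E\,g^\sigma_{p_1}(\bar w(p_1)).$$
Here $\bar w=\frac1n\sum_tw_t$ does not depend on $\sigma$. The last step uses stationarity and the concavity of $g_p^\sigma$, which is a minimum of linear functions of $w$.

*Part 2.* On a finite alphabet, $g_p^\sigma(w)$ is jointly continuous in $(p,w)$. By $L^1$ approximation, it suffices to attain the value of a continuous map $w(\cdot)$ whose entries are bounded away from zero.

Let $\hat p_t=\mathbb E[p_t\mid A^{t-1},X^{t-1}]$, and draw $A_t\sim w(\hat p_t)$. Then

$$I(A^t;X_t\mid X^{t-1},B^t)\ge I(A_t;X_t\mid A^{t-1},X^{t-1},B_t)=\mathbb E\,g^\sigma_{\hat p_t}(w(\hat p_t)). \tag{13}$$

Let $V_t$ be the cell of $p_t$ in a finite partition of the profiles into sets of small diameter. We have
$$\sum_{t\le n}\mathbb ED(p_{t,A_t}\|\hat p_{t,A_t})=\sum_{t\le n}\big[H(X_t\mid A^t,X^{t-1})-H(X_t\mid A_t,p_t)\big].$$
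Since $\sum_tI(V^n;X_t\mid A^t,X^{t-1})\le H(V^n)$, the right side is at most
$$H(V^n)+\sum_{t\le n}\big[H(X_t\mid A_t,V_t)-H(X_t\mid A_t,p_t)\big].$$
By assumption, $H(V^n)=o(n)$. By uniform continuity of entropy, each bracket is uniformly small when the cells are small. So the sum of divergences is $o(n)$.

Every arm is pulled with conditional probability bounded away from zero. Pinsker's inequality therefore gives $\frac1n\sum_t\mathbb E\|p_t-\hat p_t\|\to0$. Averaging (13) and using uniform continuity proves the claim.

*Part 3.* The upper bound follows from (2). Since $P$ conforms to $\sigma_P$,
$$I(A^n\to X^n)=I(\sigma_P(A)^n\to X^n).$$
We may therefore simulate any rule and replace each pull by another arm of the same true block, without changing this quantity.

In each of the two matching problems there is one false hypothesis. One of its blocks contains an arm from each of the two true blocks. Using only these two arms makes $B^n$ constant, so the score equals $I(A^n\to X^n)$.

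For the odd arm, replace each pull of a non-odd arm by a uniformly random non-odd arm. Under the false hypothesis that arm $j$ is odd, $B_t$ is the indicator of $A_t=j$. This event has probability at most $1/(K-1)\le1/2$. Thus
$$I(B^n\to X^n)\le H(B^n)\le n\,h_2\big(1/(K-1)\big),$$
and (2) gives the bound. ∎
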